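\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf A Short Convergence Proof for the Clipped Stochastic\\ Quasi-Newton Method with Non-uniform Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $(L_0,L_1)$-smoothness, the curvature of an objective may grow with its gradient. For this setting, Sun and Wei designed a clipped, variance-reduced quasi-Newton method. Their main theorem states that it reaches an expected gradient norm of order $\epsilon$ with $\mathcal{O}(\epsilon^{-3})$ samples. We give a short, self-contained proof of that theorem, with the same assumptions, stepsizes, batch sizes and number of iterations. On every sample path, the average gradient norm is at most a quadratic function of the average estimation error, so one second-moment bound finishes the argument. The proof also covers the iterations with large gradients, which the original argument leaves out. A one-dimensional example shows that these iterations force the constant in the theorem to depend on the initial optimality gap.
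\end{abstract}

\section{Introduction}
The problem studied here is
\begin{equation}\label{eq_obj}
    \min_{x\in\mathbb{R}^d}~F(x):=\E_{\xi\sim P}[l(x;\xi)],
\end{equation}
where the loss $l$ may be non-convex in $x$ and $P$ is accessible only through samples. Stochastic quasi-Newton (SQN) methods for \eqref{eq_obj} take steps $-\eta_kH_kv_k$, where $v_k$ estimates the gradient and $H_k$ approximates the inverse Hessian. Sun and Wei \cite{sun2024} proposed such a method for objectives whose smoothness factor at $x$ is $L_0+L_1\|\nabla F(x)\|$. Their stepsize is the smallest of three terms, of orders $1$, $\epsilon/\|v_k\|$ and $\epsilon/\|v_k\|^2$. Their main result \cite[Theorem 3.5]{sun2024} is an $\mathcal{O}(\epsilon^{-3})$ sample complexity bound whenever the eigenvalues of $H_k$ stay in a fixed positive interval.

The original proof uses Young's inequality twice to obtain a descent lemma in which the estimation error is squared. This produces two auxiliary coefficients that have to be balanced, and a side condition on the stepsize. None of this is necessary. Clipping already bounds the length of each step, so the error can be kept to the first power and summed along the sample path before any expectation is taken. The resulting sum controls both the total progress and the largest gradient on the path.

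\subsection{Related work}
\paragraph{Variance reduction and SQN methods}
The estimator $v_k$ and its variance recursion come from the analysis of Spider \cite{fang2018}, whose $\mathcal{O}(\epsilon^{-3})$ complexity is optimal \cite{arjevani2023}. A short recent exposition, for uniform smoothness and $H_k=I$, is \cite{lodhi2026}. Non-convex SQN methods under uniform smoothness were analyzed in \cite{wang2017} and, with variance reduction, in \cite{zhang2021}.

\paragraph{Gradient clipping and non-uniform smoothness}
The $(L_0,L_1)$ condition originates in \cite{zhang2019}. Apart from \cite{sun2024}, the closest work is \cite{reisizadeh2023}, which introduced the three-term stepsize for $H_k=I$ and showed that it controls the variance. The guarantee there is stated in probability. Our Lemma \ref{lmm_var} is a condensed form of the variance argument in these two papers. An expectation bound for Spider with a different, fully normalized step appears in \cite{chen2023}. Keeping the error to the first power is customary for normalized methods; see \cite{cutkosky2020}.

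\paragraph{Bounding gradients by function values}
Inequalities like \eqref{eq_gap} below appear in \cite[Lemma A.5]{zhang2020} and \cite[Lemma A.2]{koloskova2023}. We take from \cite{li2023} the idea of using them to bound gradients along the trajectory; see also \cite{liu2023}. We let that bound be a random variable, which removes any need for stopping times or high-probability events.

\subsection{Our contributions}
(1) We prove \cite[Theorem 3.5]{sun2024} from one pathwise inequality and one variance bound, with explicit constants. No result of the cited papers is assumed. Table \ref{tab_comparison} compares our argument with the original, the only other argument for this theorem that we know.

(2) The shorter proof also closes a gap. When \cite[Appendix B]{sun2024} bounds $\eta_k\|v_k\|^2$ from below, it drops the third term of the minimum defining $\eta_k$. That step fails when $\|v_k\|>\max\{2\epsilon,L_0/L_1\}$. The theorem is unaffected, but the explicit constant at the end of that appendix cannot hold (Proposition \ref{prop_lower}).

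The theorem takes the eigenvalue bounds on $H_k$ as a hypothesis. The L-BFGS construction in \cite[Section 4]{sun2024} is a separate matter, which we do not revisit.

\begin{table}[ht]
\centering
\caption{Ingredients of the two arguments}
\label{tab_comparison}
\begin{tabular}{p{10em}p{16em}p{12em}}
\toprule
Step & Appendix B of \cite{sun2024} & This paper\\
\midrule
Descent & Young's inequality twice; side condition $\eta_k\|v_k\|\le\beta c$ & Cauchy--Schwarz; no side condition\\
\midrule
The term $L_1\|\nabla F(x_k)\|$ & expanded separately in each lemma & one step bound \eqref{eq_step} serves both lemmas\\
\midrule
Parameters $\beta,c$ & carried through the descent in two coefficients $h_1^\beta,h_2^\beta$ & enter only in the final substitution\\
\midrule
Variance recursion & geometric sum; separate limit for $L_1=0$ & one bound for all $L_1\ge0$\\
\midrule
Third stepsize term & dropped from the progress bound & included\\
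\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
This section fixes the performance measure and derives the two consequences of smoothness that we use. All vector norms are Euclidean.

\subsection{Optimality condition}
A random output $\tilde x$ is judged by $\E\|\nabla F(\tilde x)\|$. We assume $F^*:=\inf_xF(x)>-\infty$ and write $\Delta_0:=F(x_0)-F^*$ for the given initial point $x_0$. If $\Delta_0=0$ then $x_0$ is already optimal, so we take $\Delta_0>0$. Random initial points are treated in Remark \ref{rmk_random}.

\subsection{$(L_0,L_1)$-smoothness}
\begin{definition}
Let $L_0>0$ and $L_1\ge0$. A differentiable $F$ is \emph{$(L_0,L_1)$-smooth} if, for all $x,y\in\mathbb{R}^d$,
\[
    \|\nabla F(y)-\nabla F(x)\|\le L(x)\|y-x\|,\qquad\text{where } L(x):=L_0+L_1\|\nabla F(x)\|.
\]
\end{definition}
Put $\rho:=L_1/L_0$. Integrating along the segment from $x$ to $y$ gives
\begin{equation}\label{eq_upper}
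    F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12L(x)\|y-x\|^2 .
\end{equation}
Let $y$ be the point at distance $1/L_1$ from $x$ in the direction $-\nabla F(x)$. Then \eqref{eq_upper} gives $F^*\le F(x)-\|\nabla F(x)\|/(2L_1)+L_0/(2L_1^2)$, that is,
\begin{equation}\label{eq_gap}
    \rho\|\nabla F(x)\|\le 1+2\rho L_1\big(F(x)-F^*\big).
\end{equation}
If $L_1=0$ or $\nabla F(x)=0$, then \eqref{eq_gap} is trivial.

\section{The Clipped Stochastic Quasi-Newton Method}
We work under the four assumptions of \cite{sun2024}.

\begin{assumption}[Averaged smoothness]\label{as_smooth}
The loss is differentiable in $x$, and for all $x,y$,
\[
    \E\|\nabla l(y;\xi)-\nabla l(x;\xi)\|^2\le L(x)^2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}[Sampling]\label{as_var}
For all $x$, $\E[\nabla l(x;\xi)]=\nabla F(x)$ and $\E\|\nabla l(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as_H}
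There are constants $0<\lambda_m\le\lambda_M$ with $\lambda_mI\preceq H_k\preceq\lambda_MI$ for all $k$.
\end{assumption}

\begin{assumption}\label{as_dep}
The matrix $H_k$ is determined by the input and the samples drawn before iteration $k$.
\end{assumption}

By Jensen's inequality, the first two assumptions make $F$ an $(L_0,L_1)$-smooth function. In Algorithm \ref{alg}, every batch $\mathcal{S}$ consists of fresh independent samples from $P$, and $\nabla l(x;\mathcal{S})$ is the average of their gradients.

\begin{algorithm}[ht]
\caption{Clipped SQN method of Sun and Wei \cite{sun2024}}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_0$, batch sizes $|\mathcal{S}_1|$ and $|\mathcal{S}_2|$, period $r$, horizon $K$
\FOR{$k=0,\dots,K-1$}
    \IF{$r$ divides $k$}
        \STATE $v_k=\nabla l(x_k;\mathcal{S}_1)$ for a new batch $\mathcal{S}_1$
    \ELSE
        \STATE $v_k=v_{k-1}+\nabla l(x_k;\mathcal{S}_2)-\nabla l(x_{k-1};\mathcal{S}_2)$ for a new batch $\mathcal{S}_2$
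    \ENDIF
    \STATE $x_{k+1}=x_k-\eta_kH_kv_k$, with $\eta_k$ as in \eqref{eq_stepsize}
\ENDFOR
\STATE {\bfseries Output:} $\tilde x_K$, the iterate at an independent uniform index in $\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

The next statement is \cite[Theorem 3.5]{sun2024} with its constants made explicit. Counts are rounded up to positive integers, and a positive number divided by zero is read as $+\infty$.

\begin{theorem}\label{thm}
Let Assumptions \ref{as_smooth}--\ref{as_dep} hold and let $\epsilon>0$. Take
\[
    0<\beta\le\frac{\lambda_m}{1+\lambda_M^2},\qquad
    0<c\le\frac{4\lambda_m-2\beta(1+\lambda_M^2)}{L_1\lambda_M^2\beta(3+\beta^2)},\qquad
    h:=\lambda_m-\frac{\beta\lambda_M^2}{4}(2+3L_1c).
\]
Run Algorithm \ref{alg} with $|\mathcal{S}_1|=2\sigma^2/\epsilon^2$, $|\mathcal{S}_2|=4h^2/\epsilon$, $r=1/\epsilon$, $K=\lceil 2L_0\lambda_M^2\Delta_0/(h^2\epsilon^2)\rceil$ and
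\begin{equation}\label{eq_stepsize}
    \eta_k=\frac{h}{\lambda_M^2}\min\left\{\frac{1}{2L_0},\ \frac{\epsilon}{L_0\|v_k\|},\ \frac{\epsilon}{L_1\|v_k\|^2}\right\}.
\end{equation}
Let $\theta:=(1+\rho\epsilon)\exp\big(\rho^2\epsilon^2/(4\lambda_M^2)\big)$, which tends to $1$ as $\epsilon\to0$. Then
\begin{equation}\label{eq_main}
    \E\|\nabla F(\tilde x_K)\|\le\left(\frac{8\theta}{\beta}+\frac{32\,\theta^2\rho^2(4L_0\Delta_0+\epsilon^2)}{\beta^2}\right)\epsilon
    =\mathcal{O}\big((1+\beta^{-2})\epsilon\big),
\end{equation}
and the number of samples drawn is $\mathcal{O}(\epsilon^{-3}\lambda_M^2/\lambda_m^2)$.
\end{theorem}

The proof is in Appendix \ref{app_thm}.

\begin{remark}
For $\epsilon\le\min\{1,\lambda_M\}$, the constant hidden in \eqref{eq_main} depends only on $L_0$, $L_1$ and $\Delta_0$. For $L_1=0$ the bound is $8\epsilon/\beta$. The number of samples is fixed by the parameters, so its constant is the same here as in \cite{sun2024}, namely $4L_0\Delta_0(\sigma^2+2h^2)(\lambda_m/h)^2$ to leading order. The factor $\lambda_m/h$ depends on the tuning and is at most $4$ when $L_1c\le1/3$.
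\end{remark}

The calculation in \cite[Appendix B]{sun2024} ends with a multiple of $\epsilon$ that depends only on $\beta$ and $L_1/L_0$. The following example, proved in Appendix \ref{app_prop}, shows that no such bound is true. Dependence on $\Delta_0$ is therefore a property of the method. The example is not used in the proof of Theorem \ref{thm}.

\begin{proposition}\label{prop_lower}
Let $d=1$, $l(x;\xi)=x^2/2$ and $H_k=1$, so that the assumptions hold with $L_0=L_1=\sigma=\lambda_m=\lambda_M=1$. Fix admissible $\beta$ and $c$. Let $x_0$ be fixed or random, with $\Delta_0:=\E[x_0^2]/2\in(0,\infty)$. With the parameters of Theorem \ref{thm},
\[
    \liminf_{\epsilon\to0}\frac{\E|\nabla F(\tilde x_K)|}{\epsilon}\ge\frac{h\,\E|x_0|^3}{16\Delta_0}.
\]
For fixed $x_0$, the right-hand side equals $h\sqrt{2\Delta_0}/8$.
\end{proposition}

\begin{remark}\label{rmk_random}
Suppose the input $x_0$ is random and independent of the samples, and set $\Delta_0:=\E[F(x_0)-F^*]$. The same proof gives \eqref{eq_main} with $\theta$ replaced by $\tau\theta$, where $\tau:=(\E[(F(x_0)-F^*)^2])^{1/2}/\Delta_0\ge1$. The only change is that the term $\epsilon/2$ in \eqref{eq_Z} becomes $\tau\epsilon/2$. Some condition beyond $\Delta_0<\infty$ is necessary for a random start, since by Proposition \ref{prop_lower} the $\mathcal{O}(\epsilon)$ bound fails when $\E|x_0|^3=\infty$.
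\end{remark}

\section{Conclusion}
The convergence theorem of Sun and Wei follows from a bound on the step length, a telescoping sum along each sample path, and the Spider variance recursion. Taking the expectation last shortens the descent argument and accounts for all three terms of the stepsize.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app_thm}
The bound on $c$ gives $\frac34\beta\lambda_M^2L_1c\le\lambda_m-\frac\beta2(1+\lambda_M^2)$, so $\beta/2\le h\le\lambda_m$. We need nothing else about $c$. Write
\[
    g_k:=\|\nabla F(x_k)\|,\qquad e_k:=\|v_k-\nabla F(x_k)\|,\qquad s_k:=\|x_{k+1}-x_k\|\le\lambda_M\eta_k\|v_k\| .
\]
By \eqref{eq_stepsize}, both $L_0s_k$ and $L_1\|v_k\|s_k$ are at most $h\epsilon/\lambda_M$. Since $g_k\le\|v_k\|+e_k$, we obtain
\begin{equation}\label{eq_step}
    s_k\le\frac{h\epsilon}{L_0\lambda_M},\qquad L(x_k)s_k\le\frac{h\epsilon}{\lambda_M}(2+\rho e_k).
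\end{equation}

We begin with the descent argument, which involves no probability.

\begin{lemma}\label{lmm_path}
Define
\[
    \alpha:=\frac{\lambda_mh\epsilon}{L_0\lambda_M^2},\qquad
    z_k:=2\epsilon+\frac{\lambda_M}{\lambda_m}(1+\rho\epsilon)e_k,\qquad
    Z:=\frac{F(x_0)-F^*}{\alpha K}+\frac1K\sum_{k<K}z_k .
\]
On every sample path, $\ \frac1K\sum_{k<K}g_k\le2Z+2\rho L_1\alpha KZ^2$.
\end{lemma}

\begin{proof}
Let $p_k:=\min\{\|v_k\|^2/(2\epsilon),\ \|v_k\|,\ 1/\rho\}$, so that $\lambda_m\eta_k\|v_k\|^2=\alpha p_k$. By \eqref{eq_upper} and Cauchy--Schwarz, followed by \eqref{eq_step} and $h\le\lambda_m$,
\begin{align*}
    F(x_{k+1})-F(x_k)&\le-\eta_kv_k^TH_kv_k+s_k\big(e_k+\tfrac12L(x_k)s_k\big)\\
    &\le-\alpha p_k+\alpha\Big(\frac{\lambda_M}{\lambda_m}e_k+\frac\epsilon2(2+\rho e_k)\Big)\le\alpha(z_k-p_k).
\end{align*}
Summing gives $F(x_n)-F^*+\alpha\sum_{k<n}p_k\le\alpha KZ$ for every $0\le n\le K$. The gap and the sum on the left are both non-negative. Hence, using \eqref{eq_gap},
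\begin{equation}\label{eq_two}
    \frac1K\sum_{k<K}p_k\le Z
    \qquad\text{and}\qquad
    \rho g_k\le1+2\rho L_1\alpha KZ\quad\text{for all }k<K .
\end{equation}
Now consider which term attains the minimum in $p_k$. If it is the first, then $\|v_k\|\le2\epsilon$ and $g_k\le2\epsilon+e_k\le z_k$. If it is the second, then $g_k\le e_k+p_k\le z_k+p_k$. If it is the third, then $g_k=(\rho g_k)p_k$. In each case
\[
    g_k\le z_k+(1+2\rho L_1\alpha KZ)\,p_k .
\]
Average over $k$, and use \eqref{eq_two} and $\frac1K\sum_{k<K}z_k\le Z$.
\end{proof}

The second lemma supplies the second moment that Lemma \ref{lmm_path} calls for.

\begin{lemma}\label{lmm_var}
For all $k<K$, $\ \E[e_k^2]\le2(1+\lambda_M^{-2})\,\epsilon^2\exp\big(\rho^2\epsilon^2/(2\lambda_M^2)\big)$.
\end{lemma}

\begin{proof}
If $r$ divides $k$, then $\E[e_k^2]\le\sigma^2/|\mathcal{S}_1|\le\epsilon^2/2$. Suppose $r$ does not divide $k+1$. Let $\E_k$ denote expectation given the history through iteration $k$, which determines $x_k$, $v_k$ and $x_{k+1}$. Given this history, $v_{k+1}-\nabla F(x_{k+1})$ equals $v_k-\nabla F(x_k)$ plus the average of $|\mathcal{S}_2|$ independent centered copies of $\nabla l(x_{k+1};\xi)-\nabla l(x_k;\xi)$. Assumption \ref{as_smooth}, \eqref{eq_step} and $(2+\rho e_k)^2\le8+2\rho^2e_k^2$ give
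\[
    \E_k[e_{k+1}^2]\le e_k^2+\frac{(L(x_k)s_k)^2}{|\mathcal{S}_2|}
    \le\Big(1+\frac{\rho^2\epsilon^3}{2\lambda_M^2}\Big)e_k^2+\frac{2\epsilon^3}{\lambda_M^2}.
\]
Iterating from the last multiple of $r$, with $j:=k\bmod r$, we get
\[
    \E[e_k^2]\le\Big(1+\frac{\rho^2\epsilon^3}{2\lambda_M^2}\Big)^{j}\Big(\frac{\epsilon^2}{2}+\frac{2j\epsilon^3}{\lambda_M^2}\Big).
\]
The claim follows from $j\le r-1\le1/\epsilon$ and $1+t\le\exp(t)$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[Proof of Theorem \ref{thm}]
By the choice of $K$, the product $\alpha K$ lies between $2\lambda_m\Delta_0/(h\epsilon)$ and that number plus $\alpha$. Since $\beta/2\le h\le\lambda_m$, $\beta\le\lambda_m$ and $\alpha\le\epsilon/L_0$,
\begin{equation}\label{eq_alphaK}
    \frac{2\Delta_0}{\epsilon}\le\alpha K\le\frac{\lambda_m(4L_0\Delta_0+\epsilon^2)}{\beta L_0\epsilon}.
\end{equation}
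The bound on $\beta$ gives $1\le(1+\lambda_M^2)/\lambda_m^2\le1/(\beta\lambda_m)$. So the triangle inequality in $L^2$, the lower bound in \eqref{eq_alphaK} and Lemma \ref{lmm_var} yield
\begin{equation}\label{eq_Z}
    \E[Z]\le\sqrt{\E[Z^2]}\le\frac\epsilon2+2\epsilon+\theta\epsilon\,\frac{\sqrt{2(1+\lambda_M^2)}}{\lambda_m}\le\frac{4\theta\epsilon}{\sqrt{\beta\lambda_m}} .
\end{equation}
Take expectations in Lemma \ref{lmm_path}, and insert \eqref{eq_Z} and the upper bound in \eqref{eq_alphaK}:
\[
    \E\|\nabla F(\tilde x_K)\|\le2\E[Z]+2\rho L_1\alpha K\,\E[Z^2]
    \le\frac{8\theta\epsilon}{\sqrt{\beta\lambda_m}}+\frac{32\,\theta^2\rho^2(4L_0\Delta_0+\epsilon^2)\,\epsilon}{\beta^2}.
\]
This proves \eqref{eq_main}, because $\lambda_m\ge\beta$ and $2/\beta\le1+\beta^{-2}$. Finally, as $\epsilon\to0$ the number of samples is
\[
    \Big\lceil\frac Kr\Big\rceil|\mathcal{S}_1|+\Big(K-\Big\lceil\frac Kr\Big\rceil\Big)|\mathcal{S}_2|
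    =(1+o(1))\,\frac{4L_0\Delta_0(\sigma^2+2h^2)\lambda_M^2}{h^2\epsilon^3}
    =\mathcal{O}\Big(\frac{\lambda_M^2}{\lambda_m^2}\,\epsilon^{-3}\Big).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop_lower}}\label{app_prop}
There is no sampling noise, so $v_k=x_k$. The third term of \eqref{eq_stepsize} gives $\eta_kx_k^2\le h\epsilon$, and therefore
\[
    x_{k+1}^2=(1-\eta_k)^2x_k^2\ge x_k^2-2h\epsilon .
\]
Thus $|x_k|\ge|x_0|/2$ whenever $0\le k\le x_0^2/(4h\epsilon)$. At least $\min\{K,x_0^2/(4h\epsilon)\}$ of the indices $k<K$ satisfy this, so
\[
    \frac{\E|\nabla F(\tilde x_K)|}{\epsilon}\ge\E\left[\frac{|x_0|}{2}\min\Big\{\frac1\epsilon,\ \frac{x_0^2}{4hK\epsilon^2}\Big\}\right].
\]
As $\epsilon\to0$ we have $K\epsilon^2\to2\Delta_0/h^2$, so the integrand tends to $h|x_0|^3/(16\Delta_0)$. Fatou's lemma gives the claim. \qed

\end{document}
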